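\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\allowdisplaybreaks
\begin{document}

\title{Output Statistics of Good Quantum Codes with Entangled Codewords and Nonvanishing Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output state of a capacity-achieving code for a finite-dimensional quantum channel is known to approach the optimal output state, in normalized relative entropy, if the error probability vanishes. For product codewords on additive channels, any fixed maximal error below one suffices. We show that both facts belong to one trade-off, valid for every such channel. If the codewords of length $n$ are products over a common partition into groups of at most $k$ uses, and the maximal error is $\epsilon$, then convergence holds whenever $k\log\frac1{1-\epsilon}=o(n)$. For $k\to\infty$, this condition cannot be relaxed on any channel of positive capacity. The main tool is a second-order Fano inequality for product states in which the dependence on the output dimension $d$ is reduced from $\sqrt d$ to $\log d$, with the best possible leading constant. For fixed maximal error, we also prove convergence when the codewords are unique ground states of gapped local Hamiltonians with a common set of $O(n)$ interaction supports.
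\end{abstract}

\section{Introduction}
Han and Verd\'u \cite{HV} and Shamai and Verd\'u \cite{SV} showed that a reliable capacity-achieving code for a discrete memoryless channel induces an output distribution within relative entropy $o(n)$ of the optimal one. Polyanskiy and Verd\'u \cite{PV} found that, for deterministic encoders, any fixed maximal error probability $\epsilon<1$ is enough. Liu et al. \cite{LHV} obtained a remainder of order $\sqrt n$ for all such channels through reverse hypercontractivity.

Aytekin et al. \cite{ANHU} took up this question for a quantum channel $\N$ with output dimension $d$. Let $\omega_n$ be the output state of a code with $M_n$ messages, let $\bar\omega_n$ be the optimal output state, and put $\lambda=\log\frac1{1-\epsilon}$. They proved that
\begin{align}
\lim_{n\to\infty}\tfrac1nD(\omega_n\|\bar\omega_n)=0 \label{conv}
\end{align}
for capacity-achieving codes with vanishing error. For product codewords and maximal error $\epsilon$, they adapted the inequality of Cheng et al. \cite{CDR} to obtain
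\begin{align}
\log M_n\le I(M;B^n)+2\sqrt{(d-1)n\lambda}+\lambda, \label{old}
\end{align}
and deduced \eqref{conv} for additive channels with the strong converse property. When the capacity exceeds the one-use Holevo information, no capacity-achieving sequence with fixed error is covered. Applying \eqref{old} to groups of $k$ uses replaces $d$ by $d^k$, so it reaches only $k=O(\log n)$.

Cheng and Tomamichel \cite{CT} and Beigi and Tomamichel \cite{BT} have since proved the strong converse for all finite-dimensional channels. This compares $\log M_n$ with the capacity rather than with the Holevo information of the given code, and we will see that it does not imply \eqref{conv}. Das \cite{Das} has described the local output statistics of ensembles whose Holevo information approaches capacity. For codes with nonvanishing error, that hypothesis is what has to be proved.

In this paper, we first replace the coefficient $2\sqrt{d-1}$ of $\sqrt{n\lambda}$ in \eqref{old} by $(\log d+\pi)\sqrt{(1-1/d)/2}$, at the price of a term logarithmic in $n$. The new coefficient is smaller for every $d\ge2$, and no coefficient below $\log(d-1)/\sqrt2$ works for all $\epsilon$. For codewords that are products over a common partition into groups of at most $k$ uses, we deduce that
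\begin{align*}
D(\omega_n\|\bar\omega_n)\le\chi(\N^n)-\log M_n+O\big(\sqrt{nk\lambda}\,\log d\big)+\lambda
\end{align*}
on every channel. Thus $k\lambda=o(n)$ implies \eqref{conv}, and the cases $k=n$ and $k=1$ give the two convergence results of \cite{ANHU}. For $k\to\infty$ we construct matching counterexamples on every channel of positive capacity. Finally, we treat gapped ground states, which need not have any product structure. All our results use the maximal error criterion.

The proof of the Fano inequality follows the plan of \cite{CT}: differentiate a R\'enyi quantity, show that the resulting tilted state is only slightly disturbed at each site, and restore the sites one by one as in \cite{LS}. There, the local estimate is polynomial in the dimensions and the restoration uses entropy continuity bounds. We replace both estimates by one inequality for analytic functions on a strip. Quantum concentration inequalities \cite{OW,DMTL,BT} offer another route to first-order statements, but the usual blowing-up argument loses logarithmic factors in the second-order term \cite{LHV}.

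\section{Problem Formulation}
All spaces are finite-dimensional and logarithms are natural. Let $\N$ be a channel from $A$ to $B$, with $d=\dim B\ge2$, and write $\N^n=\N^{\otimes n}$. Its capacity is $C=\lim_n\chi(\N^n)/n=\sup_n\chi(\N^n)/n$, where $\chi$ is the Holevo information \cite{Wilde}. All ensembles attaining $\chi(\N^n)$ have the same average output $\bar\omega_n$ \cite{SW,ANHU}.

An $(n,M_n,\epsilon)$ code, $0<\epsilon<1$, consists of states $\gamma_m$ on $A^n$ and a POVM $\{\Lambda_m\}$ on $B^n$, $1\le m\le M_n$, such that the outputs $\rho_m=\N^n(\gamma_m)$ satisfy $\Tr\rho_m\Lambda_m\ge1-\epsilon$ for every $m$. Writing $\E$ for the uniform average over messages, we put
\begin{align*}
\lambda=\log\tfrac1{1-\epsilon},\quad \omega_n=\E\rho_m,\quad I(M;B^n)=\E D(\rho_m\|\omega_n).
\end{align*}

\begin{definition}[Good codes]
A sequence of $(n,M_n,\epsilon_n)$ codes, defined for all large $n$, is good if $\frac1n\log M_n\to C$. The error $\epsilon_n$ need not vanish and may tend to one.
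\end{definition}

\begin{definition}[$k$-block codes]
For $1\le k\le n$, a code is a $k$-block code if there is a partition of the $n$ uses into sets of size at most $k$, the same for all messages, over which every codeword is a tensor product.
\end{definition}

The block codes of \cite{ANHU} are the $1$-block codes, and every code is an $n$-block code.

\section{Preliminaries}
\begin{lemma}\label{basic}
Every code satisfies $\log M_n\le n\log d+\lambda$ and
\begin{align}
D(\omega_n\|\bar\omega_n)\le\chi(\N^n)-I(M;B^n). \label{golden}
\end{align}
\end{lemma}
\begin{Proof}
First, $M_n(1-\epsilon)\le\sum_m\Tr\Lambda_m=d^n$. Next, $D(\rho_m\|\bar\omega_n)\le\chi(\N^n)$ for every input \cite{SW}, while $\E D(\rho_m\|\bar\omega_n)=I(M;B^n)+D(\omega_n\|\bar\omega_n)$.
\end{Proof}

For $0<s\le1$, the Petz divergence is $D_{1+s}(\rho\|\sigma)=\frac1s\log\Tr\rho^{1+s}\sigma^{-s}$. It is nondecreasing in $s$, is at least $D(\rho\|\sigma)$, and obeys data processing \cite{Tom}. The next lemma is a consequence of \cite{CT} and is needed only for Theorem~\ref{sharp}.

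\begin{lemma}\label{radius}
For each $\zeta>0$ there are $\theta\in(0,1)$ and states $\sigma_k>0$ such that $D_{1+\theta}(\N^k(\gamma)\|\sigma_k)\le k(C+\zeta)$ for all large $k$ and all inputs $\gamma$.
\end{lemma}
\begin{Proof}
Let $\widetilde D_\alpha$ be the sandwiched divergence. The sandwiched Holevo information of $\N^k$ equals $\min_\sigma\max_\gamma\widetilde D_\alpha(\N^k(\gamma)\|\sigma)$ \cite{WWY}. By \cite[Theorem 4]{CT}, its limit per use as $k\to\infty$ tends to $C$ as $\alpha\downarrow1$. Averaging the optimal $\sigma$ with the maximally mixed state makes it positive definite at a cost of at most $\log2$. For $\alpha=1/(1-\theta)$, H\"older's inequality gives
$\Tr\rho^{1+\theta}\sigma^{-\theta}\le\|\rho^{1/2}\sigma^{-\theta}\rho^{1/2}\|_\alpha$, that is, $D_{1+\theta}\le\widetilde D_\alpha$.
\end{Proof}

In the rest of this section, $0<\theta\le1$, $\theta L\ge\log2$, and
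\begin{align}
a(L)=\tfrac12(L+\pi/\theta)\sqrt{1-e^{-\theta L}}. \label{adef}
\end{align}
The following lemma is proved by a classical majorization argument of Bernstein--Walsh type.

\begin{lemma}\label{strip}
Let $G$ be entire, with $|G(w)|\le e^{L|\re w|/2}$ for $|\re w|\le\theta/2$, and let $a=a(L)$.
\begin{enumerate}
\item[(i)] If $G(0)=1$, then $\re G''(0)\le a^2$.
\item[(ii)] If $0<x\le\frac1{16}$ and $\re[G(x/a)+G(-x/a)]\ge2$, then $\re G(0)\ge1-x^2/2-O(x^3)$, with a universal implied constant.
\end{enumerate}
\end{lemma}
\begin{Proof}
Replace $G$ by the average of $G(w)$, $G(-w)$, $\overline{G(\bar w)}$ and $\overline{G(-\bar w)}$. Then $G$ is even, is real on both axes, and maps the imaginary axis into $[-1,1]$.

Put $\mu=e^{-\theta L/2}$, and let $K,K'$ be the complete elliptic integrals of the first kind with moduli $\mu$ and $\sqrt{1-\mu^2}$. We have $K'\le\frac\pi2+\log\frac1\mu$ \cite[(19.9.1)]{DLMF}. Jacobi's function $\operatorname{sn}(\cdot,\mu)$ maps the rectangle $(-K,K)\times(0,K'/2)$ conformally onto the upper half of the disc $|z|<\mu^{-1/2}$. The bottom side goes to $[-1,1]$ and the vertical sides go to the rest of the diameter \cite[Ch.~VI]{Nehari}.

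Let $U=\operatorname{Im}\operatorname{sn}^{-1}$, extended by $U(\bar z)=U(z)$. It is continuous, takes values in $[0,K'/2]$, vanishes on $[-1,1]$, and by reflection is harmonic elsewhere in the disc. Hence it is subharmonic. For $1\le z<\mu^{-1/2}$,
\begin{align*}
U(z)=\int_1^z\frac{dt}{\sqrt{(t^2-1)(1-\mu^2t^2)}}\ge\frac{\operatorname{arccosh}z}{\sqrt{1-\mu^2}}.
\end{align*}
On $0<\re w<\theta/2$, the function $U\circ G$ is subharmonic and bounded by $K'/2$, and it vanishes on the imaginary axis. The Phragm\'en--Lindel\"of principle gives $U(G(w))\le K'\re w/\theta$. Since $K'\sqrt{1-\mu^2}/\theta\le a$,
\begin{align}
G(y)\le\cosh(ay),\qquad 0\le y<\theta/2. \label{cosh}
\end{align}
This proves (i).

For (ii), note that $a\ge(L+\pi/\theta)/\sqrt8$. Thus $|y|\le\frac12$ implies $|y/a|<\theta/2$, and $f(y)=G(y/a)$ is bounded by $e$ on that complex disc. By Cauchy's estimates, $f(y)=f_0+f_2y^2+O(y^4)$ for $|y|\le\frac14$, with $f_2=O(1)$. From $f(x)\ge1$ and \eqref{cosh},
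\begin{align*}
f_2x+O(x^2)=f(\sqrt x)-f(x)\le\cosh\sqrt x-1.
\end{align*}
So $f_2\le\frac12+O(x)$, and $f_0\ge1-f_2x^2-O(x^4)$ gives (ii).
\end{Proof}

The next lemma produces such functions from one site of a quantum system. Subscripts denote marginals.

\begin{lemma}\label{site}
Let $\rho_m,\sigma>0$ be states on $B$ with $D_{1+\theta}(\rho_m\|\sigma)\le L$. Let $\psi_m$ purify $\rho_m$ on $BE$, $E\cong B$, with $E$-marginal $\eta_m$. Let $\phi_m,\xi_m$ be unit vectors on $BERF$, where $\xi_m$ is the product of $\psi_m$ and a vector on $RF$. Let $T>0$ be an operator on $BR$ with $\E\phi_{m,BR}\le T$, and put $L'=L+\theta^{-1}\log\Tr T$. Then
\begin{align*}
G(w)=e^{-wL'/2}\,\E\bra{\xi_m}T_R^{w}T^{-w}\eta_m^w\ket{\phi_m}
\end{align*}
satisfies $|G(w)|\le e^{L'|\re w|/2}$ for $|\re w|\le\theta/2$.
\end{lemma}
\begin{Proof}
The function $G_0(w)=e^{wL'/2}G(w)$ is entire and bounded on vertical strips. On $\re w=0$ the operators are unitary, so $|G_0|\le1$.

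Let $\re w=-\frac12$. Since $\eta_m^{-1/2}\psi_m$ is an unnormalized maximally entangled vector,
\begin{align}
\bra{\psi_m}T\otimes\eta_m^{-1}\ket{\psi_m}=T_R. \label{compress}
\end{align}
Hence $\eta_m^{\bar w}T^{-\bar w}T_R^{\bar w}\xi_m$ is a unit vector, and again $|G_0|\le1$.

Let $\re w=\theta/2$. Since $\eta_m^{\bar w}\psi_m=\rho_m^{\bar w}\psi_m$, the $m$th term of $G_0$ is the inner product of $\sigma^{-\bar w}\rho_m^{\bar w}\xi_m$ with $(\sigma\otimes T_R)^wT^{-w}\phi_m$. The first vector has squared norm $\Tr\rho_m^{1+\theta}\sigma^{-\theta}\le e^{\theta L}$. By $\E\phi_{m,BR}\le T$ and H\"older's inequality, the second has average squared norm at most
\begin{align*}
\Tr(\sigma\otimes T_R)^\theta T^{1-\theta}\le\Tr T.
\end{align*}
So $|G_0|\le e^{\theta L'/2}$ on this line. Now apply the three-lines theorem on each side of the imaginary axis.
\end{Proof}

\section{Results}
\subsection{A Second-Order Converse}
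Below, $c$ denotes a universal constant, not always the same one. The following theorem is proved in the Appendix.

\begin{theorem}\label{fano}
Let $\rho_m=\bigotimes_{i=1}^n\rho_{m,i}$, $1\le m\le M_n$, be product states on sites of dimension at most $d$, decodable with maximal error $\epsilon$. Suppose that $D_{1+\theta}(\rho_{m,i}\|\sigma_i)\le L$ for all $m,i$, where $\sigma_i>0$ are states, $0<\theta\le1$ and $\theta L\ge\log2$. Then
\begin{align}
\log M_n\le{}&I(M;B^n)+\Big(L+\frac\pi\theta\Big)\sqrt{\frac{(1-e^{-\theta L})n\lambda}2}\nonumber\\
&+c\lambda\big(L+\log d+\log(1+n/\lambda)\big). \label{general}
\end{align}
In particular, taking $\theta=1$, $L=\log d$ and $\sigma_i$ maximally mixed, every $1$-block code satisfies
\begin{align}
\log M_n\le{}&I(M;B^n)+(\log d+\pi)\sqrt{\frac{(1-1/d)n\lambda}2}\nonumber\\
&+c\lambda\log\big(d(1+n/\lambda)\big). \label{new}
\end{align}
\end{theorem}

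\begin{remark}
Since $(\log d+\pi)^2<8d$ for $d\ge2$, \eqref{new} is stronger than \eqref{old} for each $d$ and $\epsilon$ once $n$ is large. To see how much room remains, take the classical erasure channel with $d-1\ge2$ inputs and erasure probability $\frac12$. It has codes of maximal error $\epsilon$ with
\begin{align*}
\log M_n\ge nC+\tfrac12\log(d-1)\sqrt n\,\Phi^{-1}(\epsilon)-O(\log n),
\end{align*}
where $\Phi$ is the standard normal distribution function \cite{PPV}. Also $I(M;B^n)\le nC$, and $\Phi^{-1}(\epsilon)\sim\sqrt{2\lambda}$ as $\epsilon\to1$. Therefore the best coefficient of $\sqrt{n\lambda}$ valid for all $\epsilon$ lies between $\log(d-1)/\sqrt2$ and $(\log d+\pi)/\sqrt2$.
\end{remark}

\subsection{Asymptotic Properties of Good $k$-Block Codes}
\begin{theorem}\label{main}
Let $\N$ be any finite-dimensional channel.

(a) Every $(n,M_n,\epsilon)$ $k$-block code satisfies
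\begin{align}
D(\omega_n\|\bar\omega_n)\le{}&\chi(\N^n)-\log M_n\nonumber\\&+c\sqrt{nk\lambda}\,\log d+\lambda. \label{trade}
\end{align}
Hence \eqref{conv} holds for every good sequence of $k_n$-block codes with $k_n\lambda_n=o(n)$, where $\lambda_n=\log\frac1{1-\epsilon_n}$.

(b) Suppose that $C>0$, $k_n\le n$, $k_n\to\infty$ and $\liminf_n k_n\lambda_n/n>0$. Then there is a good sequence of $(n,M_n,\epsilon_n)$ $k_n$-block codes with pure codewords such that $\liminf_n\frac1nD(\omega_n\|\bar\omega_n)>0$.
\end{theorem}
\begin{Proof}
(a) By \eqref{golden}, it suffices to show that
\begin{align}
\log M_n-I(M;B^n)\le c\sqrt{nk\lambda}\,\log d+\lambda. \label{equiv}
\end{align}
If $k\lambda>n$, this follows from Lemma~\ref{basic}. Otherwise, merge parts of the partition as long as two of them have total size at most $k$. At most one part of size at most $k/2$ remains, so there are $r\le3n/k$ parts. Apply Theorem~\ref{fano} to these $r$ sites, with dimension bound $d^k$, $\theta=1$ and $L=k\log d$. Since $k\lambda\le\sqrt{nk\lambda}$ and $\lambda\log(1+r/\lambda)\le\sqrt{r\lambda}$, we obtain \eqref{equiv}.

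(b) The idea is that a superposition can imitate a stochastic encoder, for which convergence can fail classically \cite{PV}. Put $r=\lceil n/k_n\rceil\le2n/k_n$ and $k=\lfloor n/r\rfloor\le k_n$, so that $k\to\infty$. We use $r$ blocks of length $k$. Each of the $n-rk<r=o(n)$ remaining uses receives a fixed pure state. Fix $p\in(0,\frac12]$ such that $2pr\le\lambda_n$ for large $n$.

\emph{Inner code.} The coding theorem \cite{Wilde} gives a code of length $k$ with codewords $\ket{e_{t,y}}$, $(t,y)\in\{0,1\}\times\mathbb F_q$, where $q$ is a power of two, $\log q=k(C+o(1))$, and the maximal error is $\beta\to0$. We call $t$ the flag. The codewords can be taken pure by replacing each one with its best eigenvector. Inserting a pulled-back decoding operator and its complement shows that distinct codewords have overlap at most $2\sqrt\beta$. Hence
\begin{align*}
v^\pm(y,z)=\sqrt{1-p}\,\ket{e_{0,y}}\pm\sqrt p\,\ket{e_{1,z}}
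\end{align*}
has squared norm within $2\sqrt\beta$ of one. By the triangle inequality, when its normalization is sent, the inner decoder returns $(0,y)$ with probability $1-p+O(\sqrt\beta)$ and $(1,z)$ with probability $p+O(\sqrt\beta)$.

For any real function $f$ of the $r$ inner decoder outcomes, data processing and the Donsker--Varadhan inequality give
\begin{align}
D(\omega_n\|\bar\omega_n)\ge\E_{\omega_n}f-\log\E_{\bar\omega_n}e^f, \label{DV}
\end{align}
where the subscript names the measured state. For $b\in\mathbb F_q^r$, let $f_b$ be $\log q$ times the number of blocks $i$ with outcome $(1,b_i)$. For each outcome string, the average of $e^{f_b}$ over $b$ is at most $2^r$. Fix $b$ with $\E_{\bar\omega_n}e^{f_b}\le2^r$.

\emph{Outer code.} Let the messages form a maximal subset of $\mathbb F_q^r$ with pairwise Hamming distances greater than $2r\sqrt\beta$. Its size lies between $2^{-r}q^{r(1-2\sqrt\beta)}$ and $q^r$, so the rate tends to $C$. Encode $y$ as the normalization of $\bigotimes_iv^{\pm}(y_i,b_i)$, with signs to be chosen. Decode each block, and then output the nearest message.

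By Markov's inequality, this decoder returns $y$ with probability at least $1-\sqrt\beta$ on the input $\bigotimes_i\ket{e_{0,y_i}}$. Averaged over independent signs, the unnormalized density operator of the codeword dominates $(1-p)^r$ times that of this input. So each $y$ has a choice of signs with success probability at least
\begin{align*}
(1-\sqrt\beta)\Big(\frac{1-p}{1+2\sqrt\beta}\Big)^r\ge e^{-2pr}\ge1-\epsilon_n
\end{align*}
for large $n$, because $1-p>e^{-2p}$. Finally, \eqref{DV} gives
\begin{align*}
D(\omega_n\|\bar\omega_n)&\ge r(p-o(1))\log q-r\log2\\&=n(pC-o(1)).
\end{align*}
\end{Proof}

\begin{remark}
Part (a) with $k_n=1$ contains \cite[Corollary 1]{ANHU}, and with $k_n=n$ it contains \cite[Theorem 1]{ANHU}. If only the average error vanishes, expurgate a vanishing fraction of the messages and use convexity of $D$ together with $D(\rho_m\|\bar\omega_n)\le nC$. Part (b) with $k_n=n$ shows that \eqref{conv} fails for unrestricted codes at every fixed $\epsilon$ whenever $C>0$, although the strong converse holds.
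\end{remark}

For long blocks, the factor $\log d$ in \eqref{trade} can be replaced by the capacity, and the square-root dependence on $k/n$ is exact. Let $\delta_r(\epsilon)$ be the supremum of $\limsup_n\frac1nD(\omega_n\|\bar\omega_n)$ over good sequences with maximal error $\epsilon$ whose codewords are products over a common partition into $r$ sets of size at most $\lceil n/r\rceil$.

\begin{theorem}\label{sharp}
Let $C>0$, $0<\epsilon<1$, and let $Z$ be standard normal. Then
\begin{align}
\limsup_{r\to\infty}\sqrt r\,\delta_r(\epsilon)&\le C\sqrt{\lambda/2}, \label{up}\\
\liminf_{r\to\infty}\sqrt r\,\delta_r(\epsilon)&\ge\tfrac C2\,\E\big(Z+\Phi^{-1}(\epsilon)\big)_+ . \label{low}
\end{align}
The ratio of the two bounds tends to one as $\epsilon\to1$.
\end{theorem}
\begin{Proof}
Fix $r$ and let $k=\lceil n/r\rceil$. By Lemma~\ref{radius}, Theorem~\ref{fano} applies to the $r$ blocks with $L=k(C+\zeta)$ for large $n$. For shorter blocks, use a marginal of $\sigma_k$ and data processing. Combining with \eqref{golden} and letting $n\to\infty$, then $\zeta\to0$, gives
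\begin{align*}
\delta_r(\epsilon)\le C\sqrt{\lambda/(2r)}+c\lambda(C+\log d)/r,
\end{align*}
which proves \eqref{up}.

For \eqref{low}, use the inner code of the previous proof with $k=\lfloor n/r\rfloor$ and $p=\frac12$, attaching at most one spare use to each block. Let $N_r$ be binomial with parameters $(r,\frac12)$, and let $j$ be the least integer with $\Pr[N_r\le j]>1-\epsilon$.

For large $q$, there is an $r\times r$ matrix $W$ over $\mathbb F_q$ of rank at most $j$ whose principal minors of order at most $j$ are nonzero. Indeed, write $W=W_1^{\mathsf T}W_2$ with $j\times r$ factors. Each such minor is a nonzero polynomial in their entries, and the product of the minors has degree bounded in terms of $r$. For $S\subseteq\{1,\dots,r\}$, let $W^S$ have the rows of $W$ in $S$ and the rows of the identity elsewhere. Then $W^S$ is invertible if $|S|\le j$, and its rank is always at most $r-(|S|-j)_+$.

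For $b\in\mathbb F_q^r$, define $f_b$ on outcome strings as follows. Let $S$ be the set of blocks with flag $1$. Put $f_b=(|S|-j)_+\log q$ if the string of symbols lies in $b+\operatorname{im}W^S$, and $f_b=0$ otherwise. The rank bound shows that $e^{f_b}$ has average at most $2$ over $b$. Fix $b$ with $\E_{\bar\omega_n}e^{f_b}\le2$.

Encode each $y\in\mathbb F_q^r$ as the normalization of $\bigotimes_iv^+(y_i+b_i,(Wy)_i+b_i)$. The rate tends to $C$. Up to $o(1)$ in total variation, uniformly in $y$, the set $S$ is uniform and the received symbols are $b+W^Sy$. The message can be recovered when $|S|\le j$, so the maximal error is below $\epsilon$ for large $n$. By \eqref{DV},
\begin{align*}
\delta_r(\epsilon)\ge\tfrac Cr\,\E(N_r-j)_+ .
\end{align*}
The central limit theorem gives $(2j-r)/\sqrt r\to-\Phi^{-1}(\epsilon)$ and, as $(2N_r-r)/\sqrt r$ has unit variance, also \eqref{low}. The last claim follows from $\Phi^{-1}(\epsilon)\sim\sqrt{2\lambda}$.
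\end{Proof}

\subsection{Properties of Good Codes without a Common Partition}
A spectral gap can take the place of the product structure. Let $V:A\to BE$ be a Stinespring isometry of $\N$, and put $d_E=\dim E$ and $\ell=\log(d\,d_E)$. The proof of the next theorem is in the Appendix.

\begin{theorem}\label{gapped}
Suppose that each codeword of an $(n,M_n,\epsilon)$ code is the unique ground state of a Hamiltonian $\sum_Sh_{m,S}$ with gap at least $\Delta>0$. Here $h_{m,S}$ acts on the uses in $S\subseteq\{1,\dots,n\}$, and $0\le h_{m,S}\le J_{m,S}I$. Put $J_S=\E J_{m,S}$, $\hat J_S=\max_mJ_{m,S}$ and
\begin{align*}
\kappa=n(2+\ell)^2+\frac1\Delta\sum_{S:J_S>0}J_S\Big(2+|S|\ell+\log\frac{\hat J_S}{J_S}\Big)^2.
\end{align*}
Then
\begin{align}
\log M_n\le I(M;B^n)+8\sqrt{\frac\kappa{1-\epsilon}}+2\lambda+3. \label{gapfano}
\end{align}
\end{theorem}

\begin{corollary}
Fix $\epsilon<1$. On any finite-dimensional channel, a good sequence of $(n,M_n,\epsilon)$ codes with pure codewords satisfies \eqref{conv} in each of the following cases.
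\begin{enumerate}
\item[(i)] The codewords are unique ground states of Hamiltonians with gaps at least $\Delta_n$, where $n\Delta_n\to\infty$. These have one term of bounded norm on each of $O(n)$ sets of bounded size, the sets being common to all messages.
\item[(ii)] Each codeword is a product over its own partition into sets of size at most $k_n=o(n)$.
\end{enumerate}
In case (i) with a constant gap, $D(\omega_n\|\bar\omega_n)\le\chi(\N^n)-\log M_n+O(\sqrt n)$.
\end{corollary}
\begin{Proof}
By \eqref{golden} and \eqref{gapfano}, it suffices to bound $\kappa$. In case (i), shift the terms to be positive and take the same constant $J_{m,S}$ for all of them. Then $\kappa=O(n+n/\Delta_n)$.

In case (ii), write $k=k_n$ and merge parts so that each partition has at most $3n/k$ of them. For each part $S$ of message $m$, let $h_{m,S}$ project onto the orthogonal complement of the corresponding factor, with $J_{m,S}=1$. All other terms are zero. Then $\Delta=1$ and $\sum_SJ_S\le3n/k$, and at most $N=(en/k)^k$ sets occur. If $J_S\ge N^{-2}$, then $\log(1/J_S)\le2k\log(en/k)$. Otherwise $J_S\log^2(1/J_S)\le3\sqrt{J_S}\le3/N$. Thus $\kappa=O(nk\log^2(en/k))=o(n^2)$.
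\end{Proof}

\begin{remark}
We do not determine the limit of $\sqrt r\,\delta_r(\epsilon)$ at a fixed $\epsilon$, and we do not claim that the gap condition in case (i) is necessary.
\end{remark}

\section{Appendix}
\subsection{Proof of Theorem \ref{fano}}
All implied constants in this proof are universal. If $\lambda>n/128$, the bound $\log M_n\le n\log d+\lambda$ suffices, so assume $\lambda\le n/128$. We may also assume $\rho_{m,i}>0$. Indeed, mixing $\rho_{m,i}$ with a small multiple of $\sigma_i$ changes $L$, $\epsilon$ and $I(M;B^n)$ by arbitrarily small amounts, and \eqref{general} is continuous in them. Let $a=a(L)$ as in \eqref{adef}, and note that $1<a=O(L)$.

Let $\psi_{m,i}$ purify $\rho_{m,i}$ on $B_iE_i$, $E_i\cong B_i$, with $E_i$-marginal $\eta_{m,i}$. Put $\psi_m=\bigotimes_i\psi_{m,i}$ and $\eta_m=\bigotimes_i\eta_{m,i}$. Let $P_{m,i}$ be the projector onto $\psi_{m,i}$, and let $Q_{m,i}=I-P_{m,i}$.

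\emph{Step 1: Tilting.} For $0\le s\le1$, define
\begin{align*}
g(s)=\min_{\tau>0,\ \Tr\tau=1}\E\log\Tr\rho_m^{1+s}\tau^{-s}.
\end{align*}
Thus $g(s)/s$ is the Petz--Augustin information of the code. As $D\le D_{1+s}\le D_2$, we may restrict $\tau$ to the set where $\E D(\rho_m\|\tau)\le\E D_2(\rho_m\|\omega_n)$. This is a compact set of positive definite states. So the minimum is attained and $g$ is continuous, with $g(0)=0$.

Data processing gives $\Tr\rho_m^{1+s}\tau^{-s}\ge(1-\epsilon)^{1+s}(\Tr\tau\Lambda_m)^{-s}$. Since $\E\Tr\tau\Lambda_m=1/M_n$, Jensen's inequality yields
\begin{align}
\log M_n\le g(s)/s+\lambda/s+\lambda. \label{meta}
\end{align}

Fix $0<s\le1/(8a)$, and put $u=s/2$ and $x=au\le\frac1{16}$. Let $\tau$ be a minimizer, and define
\begin{align*}
z_m=\Tr\rho_m^{1+s}\tau^{-s},\qquad \phi_m=z_m^{-1/2}(\tau^{-u}\otimes\eta_m^u)\psi_m.
\end{align*}
The $\phi_m$ are unit vectors, and they satisfy the fixed-point equation of the Augustin mean (cf. \cite{MO}),
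\begin{align}
\E\phi_{m,B^n}=\tau. \label{fixed}
\end{align}
To check this, write $\Omega=\E[\rho_m^{1+s}/z_m]$ as $b\nu^{1+s}$, with $b>0$ and $\nu$ a state. Minimality and Jensen's inequality give $0\le\log\Tr\Omega\nu^{-s}=\log b$. On the other hand, $1=\Tr\Omega\tau^{-s}=b\,e^{sD_{1+s}(\nu\|\tau)}$. So $b=1$ and $\nu=\tau$, and $\E\phi_{m,B^n}=\tau^{-u}\Omega\tau^{-u}=\tau$.

Holding $\tau$ fixed while increasing $s$, and using \eqref{fixed}, bounds the upper right derivative of $g$:
\begin{align}
D^+g(s)\le H(\tau)+\E\bra{\phi_m}\log\eta_m\ket{\phi_m}. \label{deriv}
\end{align}
Here $H$ is the von Neumann entropy.

\emph{Step 2: Each site is disturbed little.} Fix $i$, let $R$ consist of the output sites other than $B_i$, and put $p_i=\E\|Q_{m,i}\phi_m\|^2$. Let
\begin{align*}
\xi_m=y_m^{-1/2}\Big(\tau_R^{-u}\otimes\bigotimes_{j\ne i}\eta_{m,j}^u\Big)\psi_m,
\end{align*}
where $y_m>0$ normalizes the vector. Then $P_{m,i}\xi_m=\xi_m$. By \eqref{fixed}, Lemma~\ref{site} applies at site $i$ with $T=\tau$ and $L'=L$. Direct substitution gives
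\begin{align*}
\bra{\xi_m}\tau_R^{\pm u}\tau^{\mp u}\eta_{m,i}^{\pm u}\ket{\phi_m}=(z_m/y_m)^{\pm1/2}.
\end{align*}
The $m$th terms of $G(u)$ and $G(-u)$ are therefore positive and reciprocal, so $G(u)+G(-u)\ge2$. Moreover,
\begin{align*}
\re G(0)\le\E\|P_{m,i}\phi_m\|\le1-p_i/2.
\end{align*}
Lemma~\ref{strip}(ii) now gives
\begin{align}
p_i\le x^2(1+O(x)). \label{defect}
\end{align}

\emph{Step 3: Restoring the sites.} For $0\le i\le n$, let $\varphi_m^{i}$ be the marginal of $\phi_m$ on the first $i$ pairs $B_jE_j$, tensored with the pure states $\psi_{m,j}$ for $j>i$. Put $\tau^{(i)}=\E\varphi^i_{m,B^n}$, which is positive definite, and
\begin{align*}
\Psi_i=H(\tau^{(i)})+\E\Tr\varphi_m^i\log\eta_m.
\end{align*}
Then $\Psi_0=I(M;B^n)$, and $\Psi_n$ is the right side of \eqref{deriv}.

Fix $i\ge1$, with $R$ as above, and drop the index $i$ from $P_{m,i}$ and $Q_{m,i}$. The states $\varphi_m^i$ and $\varphi_m^{i-1}$ have the same marginal off $B_iE_i$, and
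\begin{align}
\varphi_m^{i-1}=P_m\varphi_m^iP_m+P_m\otimes\Tr_{B_iE_i}(Q_m\varphi_m^iQ_m). \label{split}
\end{align}
Define
\begin{align*}
T&=\tau^{(i-1)}+x^2\frac{I_{B_i}}{\dim B_i}\otimes\tau^{(i-1)}_R,\\
\Gamma_m&=\log\eta_{m,i}-\log T+\log T_R.
\end{align*}
As $\Tr T=1+x^2$, nonnegativity of relative entropy gives $H(\tau^{(i)})\le-\Tr\tau^{(i)}\log T+x^2$. Operator monotonicity of the logarithm gives $H(\tau^{(i-1)})\ge-\Tr\tau^{(i-1)}\log T$. Terms acting off $B_iE_i$ cancel, so
\begin{align}
\Psi_i-\Psi_{i-1}\le x^2+\E\Tr(\varphi_m^i-\varphi_m^{i-1})\Gamma_m. \label{incr}
\end{align}

We need three properties of $\Gamma_m$. First, $T\ge\frac{x^2}{2d}I\otimes T_R$ implies $\Gamma_m\le\log(2d/x^2)$. Second, the operator Jensen inequality and \eqref{compress} give $\bra{\psi_{m,i}}\log(T\otimes\eta_{m,i}^{-1})\ket{\psi_{m,i}}\le\log T_R$, so $P_m\Gamma_mP_m\ge0$.

Third, apply Lemma~\ref{site} with this $T$, taking both vectors to be the same purification of $\varphi_m^{i-1}$. Here $L'=L+\theta^{-1}\log(1+x^2)$. With $X_m=\log\eta_{m,i}-\log T-L'/2$ and $Y=-\log T_R$, we have $G(w)=\E\Tr\varphi_m^{i-1}e^{-wY}e^{wX_m}$. Hence $G(0)=1$ and $\re G''(0)=\E\Tr\varphi_m^{i-1}(X_m-Y)^2$. By Lemma~\ref{strip}(i),
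\begin{align}
\E\Tr\varphi_m^{i-1}(\Gamma_m-L'/2)^2\le a(L')^2. \label{second}
\end{align}
Concavity of $1-e^{-t}$ and $\theta L\ge\log2$ give $a(L')\le(L'/L)^{3/2}a=a(1+O(x^2))$.

By \eqref{split} and the first two properties,
\begin{align*}
\Tr(\varphi_m^i-\varphi_m^{i-1})\Gamma_m\le{}&2\re\Tr\varphi_m^iQ_m\Gamma_mP_m\\
&+\log(2d/x^2)\Tr\varphi_m^iQ_m.
\end{align*}
In the first term on the right we may replace $\Gamma_m$ by $\Gamma_m-L'/2$, because $Q_mP_m=0$. Also $\E\Tr\varphi_m^iQ_m=p_i$ and $P_m\varphi_m^iP_m\le\varphi_m^{i-1}$. By Cauchy--Schwarz and \eqref{second}, the average of this term is at most $2a(L')\sqrt{p_i}$. With \eqref{defect} and \eqref{incr}, we obtain
\begin{align}
\Psi_i-\Psi_{i-1}\le2ax+O\big(x^2(L+\log(d/x))\big). \label{persite}
\end{align}

\emph{Step 4: Integration.} Sum \eqref{persite} over $i$ and insert the result in \eqref{deriv}. We have $2ax=a^2s$, and $x^2(L+\log(d/x))$ increases on $(0,\frac1{16}]$. Since $g$ is continuous, integration gives
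\begin{align*}
\frac{g(s)}s\le I(M;B^n)+\frac{na^2s}2+O\Big(nx^2\Big(L+\log\frac dx\Big)\Big).
\end{align*}
Choose $s=a^{-1}\sqrt{2\lambda/n}$, so that $x^2=\lambda/(2n)\le1/256$. Then $na^2s/2+\lambda/s=a\sqrt{2n\lambda}$, and \eqref{meta} gives \eqref{general}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{gapped}}
It is known that a gap limits the fluctuations of additive observables \cite{KAAV} and the entanglement spread \cite{AHS}. We prove an analogous bound for the information density of a code, averaged over the messages.

Let $\psi_m=V^{\otimes n}\ket{\gamma_m}$, with $E^n$-marginal $\eta_m$, and write $\omega=\omega_n$. Put $X_m=\log\eta_m-\log\omega$, with logarithms set to zero on kernels. Let $\rho_m=\sum_xp_x\ket x\bra x$ and $\omega=\sum_yq_y\ket y\bra y$ be spectral decompositions. In the state $\psi_m$, the observable $X_m$ takes the value $\log(p_x/q_y)$ with probability $p_x|\langle y|x\rangle|^2$. Its mean is $D_m=D(\rho_m\|\omega)$. Let $v_m$ be its variance.

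\emph{Step 1: A Hamiltonian for $\psi_m$.} Let $\tilde h_m$ be the sum of the terms $V^{\otimes S}(h_{m,S}-J_{m,S})(V^{\otimes S})^\dagger$ and the $n$ single-site terms $\Delta(I-\Pi_i)$, where $\Pi_i=VV^\dagger$ on $B_iE_i$. These terms have norms at most $J_{m,S}$ and $\Delta$, respectively, and they commute with every $\Pi_i$.

On the joint range of the $\Pi_i$, the operator $\tilde h_m$ is a shifted copy of the given Hamiltonian. On any other joint eigenspace, some nonpositive terms are removed and at least $\Delta$ is added. So $\psi_m$ is the unique ground state of $\tilde h_m$, with gap at least $\Delta$. For real $t$, it follows that
\begin{align*}
&\bra{\psi_m}e^{-itX_m}\tilde h_me^{itX_m}\ket{\psi_m}-\bra{\psi_m}\tilde h_m\ket{\psi_m}\\
&\qquad\ge\Delta\big(1-|\bra{\psi_m}e^{itX_m}\ket{\psi_m}|^2\big).
\end{align*}
Both sides vanish at $t=0$. Comparing second derivatives,
\begin{align}
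2\Delta\,\E v_m\le\frac{d^2}{dt^2}\Big|_{t=0}\E\bra{\psi_m}e^{-itX_m}\tilde h_me^{itX_m}\ket{\psi_m}. \label{poincare}
\end{align}

\emph{Step 2: The contribution of one term.} Fix $S$ with $J_S>0$, and put $\ell_S=2+|S|\ell+\log(\hat J_S/J_S)$. Let primes denote marginals on the sites outside $S$, and let $Y_m=\log\eta_m'-\log\omega'$. The weights $\pi_m=J_{m,S}/(M_nJ_S)$ sum to one and satisfy $\sum_m\pi_m\rho_m\le(\hat J_S/J_S)\omega$. Define
\begin{align*}
F(w)&=\bigoplus_m\sqrt{\pi_m}\,e^{-wY_m}e^{wX_m}\psi_m\\
&=\bigoplus_m\sqrt{\pi_m}\,\big[(\omega')^w\omega^{-w}\otimes(\eta_m')^{-w}\eta_m^w\big]\psi_m.
\end{align*}
Every power here acts on a vector in the support of its base, so kernels play no role. On the imaginary axis, $\|F\|=1$.

We use the standard inequality $\rho_{XY}\le(\dim X)\,I\otimes\rho_Y$. On $\re w=\frac12$, it shows that the environment factor has squared norm at most $d_E^{|S|}$ on the support of $\eta_m$. For the output factor,
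\begin{align*}
\sum_m\pi_m\|(\omega')^w\omega^{-w}\psi_m\|^2\le\frac{\hat J_S}{J_S}\Tr(I_{B_S}\otimes\omega')=\frac{\hat J_S}{J_S}d^{|S|}.
\end{align*}
On $\re w=-\frac12$, the output factor has squared norm at most $d^{|S|}$ on the support of $\omega$, and $\|(\eta_m')^{-w}\eta_m^w\psi_m\|^2\le\Tr(I_{E_S}\otimes\eta_m')=d_E^{|S|}$.

The three-lines theorem gives $\|F(w)\|\le e^{\ell_S|\re w|}$ for $|\re w|\le\frac12$. Cauchy's estimates on the circle $|w|=1/\ell_S$ then give $\|F'(0)\|\le e\ell_S$ and $\|F''(0)\|\le2e\ell_S^2$.

The term of $\tilde h_m$ indexed by $S$ commutes with $Y_m$. Its averaged expectation in \eqref{poincare} is therefore $J_S\bra{F(it)}\Theta\ket{F(it)}$, for a fixed operator $\Theta$ with $\|\Theta\|\le1$. The second derivative at zero is at most $(2e^2+4e)J_S\ell_S^2\le26J_S\ell_S^2$. The same argument with uniform weights bounds each added single-site term by $26\Delta(2+\ell)^2$. Hence
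\begin{align}
\E v_m\le13\kappa. \label{var}
\end{align}

\emph{Step 3: From variance to code size.} We use the argument of Nussbaum and Szko{\l}a \cite{NS}, in the form of \cite{JOPS}. For real $b$, since $0\le\Lambda_m\le I$,
\begin{align*}
&\epsilon+e^b\Tr\omega\Lambda_m\ge\Tr\rho_m(I-\Lambda_m)^2+e^b\Tr\omega\Lambda_m^2\\
&\quad=\sum_{x,y}\Big(p_x|\bra yI-\Lambda_m\ket x|^2+e^bq_y|\bra y\Lambda_m\ket x|^2\Big)\\
&\quad\ge\bra{\psi_m}(1+e^{X_m-b})^{-1}\ket{\psi_m}.
\end{align*}
The last line minimizes each summand over $\bra y\Lambda_m\ket x$. Take
\begin{align*}
b=b_m=D_m+2\sqrt{\frac{v_m}{1-\epsilon}}+\log\frac4{1-\epsilon}.
\end{align*}
By Chebyshev's inequality, $e^{X_m-b_m}\le(1-\epsilon)/4$ except with probability at most $(1-\epsilon)/4$. The last expectation is thus at least $1-(1-\epsilon)/2$, and $\Tr\omega\Lambda_m\ge\frac{1-\epsilon}2e^{-b_m}$. Summing over $m$ and using Jensen's inequality,
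\begin{align*}
\log M_n\le I(M;B^n)+2\sqrt{\frac{\E v_m}{1-\epsilon}}+\log\frac8{(1-\epsilon)^2}.
\end{align*}
Together with \eqref{var}, this proves \eqref{gapfano}. \hfill$\blacksquare$

\end{document}
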